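# Robust Newsvendor Orders for Every Partition of the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natarajan, Sim and Uichanco found the worst-case optimal order of a newsvendor who knows the mean of demand and the parts of the variance that arise below and above it. We solve the problem when the contributions of any finite number of demand intervals are known. The support may be bounded and deviations may be measured from any target. The square may be replaced by any continuously differentiable, strictly convex, superlinear function that vanishes with its derivative at the target. We require that no interval straddles the target, that the two intervals next to it have positive contributions, and that the data are nondegenerate. The optimal order then follows from a three-case rule involving only scalar equations. For the variance, it is expressible by radicals however many intervals there are: square roots and at most one quartic equation suffice. Three intervals already show that square roots alone do not suffice, and that the worst-case profit of a given order need not be expressible by radicals at all. The same rule gives the optimal order under Conditional Value-at-Risk.

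## 1 Introduction

A newsvendor buys a product at unit cost $c$ before demand is observed and sells it at unit price $p>c>0$. When the demand distribution is only partly known, a cautious choice is the order with the largest worst-case expected profit. Scarf [12] found this order from the mean and variance, and Gallego and Moon [3] simplified his argument. Natarajan, Sim and Uichanco [10] split the variance at the mean and obtained closed forms for both the worst-case profit and the optimal order. For finer partitions, bounded support, and risk aversion with semivariance information, they turned to second-order cone programs.

A single split leaves out information that can change the decision. Suppose that $p=3$ and $c=1$, and that demand has mean 100 and both semivariances equal to 1250. The rule of [10] orders 131 units and guarantees an expected profit of 139. Suppose the manager also knows that demands of 200 or more account for 1200 of the upper semivariance. The same order then guarantees 143. The rule of this paper orders 108 units and guarantees 154.

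Later work has mostly varied the moment function or the risk preference. Das, Dhara and Natarajan [1] study a known mean and one power moment, and point to unsolvability by radicals as an obstacle. Guo et al. [5] reduce that bound to a scalar equation. Kleer, van Leeuwaarden and Verseveldt [7] allow one general convex dispersion constraint on the real line and reduce the problem to two-point distributions. They leave further moment constraints for future work. Li, Mao and Valimoradi [8] extend Scarf's order to coherent distortion risk measures. Li et al. [9] and Gao et al. [4] give variational optimality conditions for worst-case risk, and the latter apply them to spectral risk under the two semivariances. To our knowledge, no explicit order is known when the variance is resolved into an arbitrary number of intervals.

We use the classical method of matching a distribution with a dual majorant (Isii [6]; see also [5, 10]), and a class of dispersion functions close to that of [7]. The new point is the structure of the optimum. There is one constraint for each interval, yet two scalar levels locate all the atoms of a worst-case distribution on the side of the order. The results are as follows; their standing assumptions are in Section 2.2.

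1. *An ordering rule for any number of intervals:* Theorems 2.1 and 2.2 give the optimal order and the worst-case profit. They contain the main theorems of [10] as the case of two intervals.

2. *Closed forms and their limits:* For the variance, the optimal order is always expressible by radicals (Theorem 2.3). Square roots do not always suffice, and the profit formula of [10] has no counterpart in radicals for three intervals (Proposition 2.2).

3. *Vanishing cost of ambiguity:* With at most $4k$ suitably placed intervals, the robust order loses at most $4p\sigma/k$ against full information, where $\sigma^2$ is the variance (Proposition 2.3).

4. *Uncertain estimates and risk aversion:* The rule covers interval estimates of cumulative contributions, provided the total on each side of the target is known. It also covers Conditional Value-at-Risk (CVaR).

Section 2 treats the risk-neutral newsvendor and Section 3 the risk-averse one. Appendix A contains two lemmas, and Appendix B the proofs.

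## 2 Risk-Neutral Newsvendor under Ambiguity

Let demand $\tilde d$ have mean $\mu$ and fix a target $r>0$. For an order $q$, put
$$X=\tilde d-r,\qquad \delta=\mu-r,\qquad z=q-r,\qquad u=c/p .$$
Given a set $\mathbb F$ of distributions of $X$ with mean $\delta$, define
$$U(z)=\sup_{F\in\mathbb F}\mathrm E_F(X-z)_+,\qquad H(u)=\min_z\,\{uz+U(z)\}. \tag{2.1}$$
The worst-case expected profit is $\Pi(q)=p\mu-cq-pU(q-r)$. If $z^*$ attains the minimum in (2.1), then $q^*=r+z^*$ maximizes $\Pi$, and $\Pi(q^*)=p\mu-cr-pH(u)$.

The *mirrored model* replaces $X$ by $-X$. Marking its quantities with a hat, we have
$$U(z)=\delta-z+\hat U(-z),\qquad H(u)=\delta+\hat H(1-u),\qquad z^*(u)=-\hat z^*(1-u). \tag{2.2}$$

### 2.1 Mean-Variance-Semivariance (MVS) Model

In [10], demand is nonnegative, $r=\mu$, and the semivariances $v^\pm=\mathrm E(\pm X)_+^2$ are known. The optimal order is given by one of four formulas. It passes from above the mean to below it as $u$ crosses $v^-/(v^++v^-)$. The two formulas adjacent to this threshold are
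$$\mu+\tfrac12\sqrt{v^+/u}\qquad\text{and}\qquad \mu-\tfrac12\sqrt{v^-/(1-u)} .$$
The function $\Pi$ has five pieces, each requiring at most square roots.

### 2.2 Partitioned Dispersion (PD) Model

Each side of the target, right ($+$) and left ($-$), carries the following data, expressed in terms of distance from the target.

- A *dispersion function* $\varphi$ on $[0,\infty)$. It is strictly convex and continuously differentiable, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(x)/x\to\infty$ as $x\to\infty$.
- *Cells* $A_i=[a_i,b_i]$, $i=1,\dots,n$, with $a_i<b_i$, $\;0=a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n\le\infty$.
- *Shares* $v_1,\dots,v_n>0$.

The set $\mathbb F$ consists of the distributions of $X$ with mean $\delta$ that are the sum of a mass at $0$ (possibly zero), measures $F_i^+$, and the reflections of measures $F_i^-$. Here $F_i^\pm\ge0$ is carried by $A_i^\pm\setminus\{0\}$ and satisfies
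$$\int\varphi^\pm\,dF_i^\pm=v_i^\pm .$$
When the cells form a partition, $v_i^\pm$ is the contribution of a cell to the expected dispersion. Mass at a common endpoint may be counted in either cell. Gaps and overlaps are also allowed.

Let $K=n^++n^-$. Nonnegative demand corresponds to left cells contained in $[0,r]$, and the orders below are then nonnegative. The analysis does not need this condition, so the two sides can be exchanged. Symbols without a superscript refer to the right side.

The MVS model is the case $K=2$, $r=\mu$, $\varphi^\pm(x)=x^2$, $A_1^+=[0,\infty)$, $A_1^-=[0,\mu]$. As in that model, the probability and first moment of each cell are unknown. Appendix A of [10] also prescribes the first moment of each cell; that is a different set, which we do not treat.

**Layers.** For a *level* $\zeta>0$, let $T(\zeta)$ solve $T-\varphi(T)/\varphi'(T)=\zeta$. For example, $\varphi(x)=x^\gamma$ gives $T(\zeta)=\gamma\zeta/(\gamma-1)$. Let $x_i(\zeta)$ be the point of $A_i$ nearest to $T(\zeta)$, and put
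$$g_i(\zeta)=\frac{x_i(\zeta)-\zeta}{\varphi(x_i(\zeta))}.$$
For weights $w\ge0$, the *layer* $(w,\zeta)$ is the measure with mass $w_i/\varphi(x_i(\zeta))$ at $x_i(\zeta)$ for each $i$. Its mass and first moment are
$$P(w,\zeta)=\sum_i\frac{w_i}{\varphi(x_i(\zeta))},\qquad M(w,\zeta)=\sum_i\frac{w_i\,x_i(\zeta)}{\varphi(x_i(\zeta))}.$$
We allow $\zeta=\infty$, with $x_i(\infty)=b_i$; terms with $b_i=\infty$ are then zero. Define also
$$\Phi(w,\pi)=\inf_{\zeta>0}\Big\{\pi\zeta+\sum_iw_ig_i(\zeta)\Big\}.$$
By Lemma A.1, $\Phi(w,\pi)$ is the first moment of the layer with weights $w$ and mass $\pi$, whenever some finite level gives that mass. Also $\Phi(0,\pi)=0$ for $\pi\ge0$.

Write $P^\pm(\zeta)$ and $M^\pm(\zeta)$ for the mass and first moment of the full layers $(v^\pm,\zeta)$. Let $m_0=\max\{M^+(\infty),\,\delta+M^-(\infty)\}$. For $m\ge m_0$, choose levels with $M^+(\zeta^+)=m$ and $M^-(\zeta^-)=m-\delta$, and put $S(m)=P^+(\zeta^+)+P^-(\zeta^-)$.

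**Proposition 2.1.** *The function $S$ is well defined. If $S(m_0)\ge1$, then $\mathbb F$ has at most one element. If $S(m_0)<1$, then $S(m)=1$ has a unique root $m>m_0$. Its levels are finite, and its two layers form a distribution $F^*\in\mathbb F$.*

*Proof.* See Appendix B.1.

We call the model *nondegenerate* if $S(m_0)<1$, and assume this from now on. We fix levels $\zeta^+,\zeta^-$ of the *central distribution* $F^*$ and put $u^*=F^*(X>0)$. Since $\hat u^*=1-u^*$, it suffices by (2.2) to treat $u\le u^*$.

Let $V_i=v_1+\dots+v_i$, with $V_0=0$. For $0\le\theta\le V_n$, the weights
$$w_i(\theta)=\min\{v_i,(\theta-V_{i-1})_+\}$$
select the first $\theta$ units of dispersion to the right of the target. Put
$$N(z)=\sum_{i:\,b_i>z}\frac{v_i}{\varphi(x_i(z))},\qquad \bar u=1-u-P^-(\infty),$$
$$D(\theta)=\Phi(v-w(\theta),u)+\Phi(w(\theta),\bar u)-M^-(\infty).$$
Thus $D(\theta)$ is the mean produced by an upper layer of mass $u$, a lower layer of mass $\bar u$, and left cells pushed to their far ends. When $u<N(\zeta^+)$, define $z_0,\theta_0,\zeta_1,\theta_1$ by
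$$z_0=\min\{z>\zeta^+:N(z)\le u\},\qquad P(v-w(\theta_0),z_0)=u,$$
$$P^+(\zeta_1)=1-P^-(\infty),\qquad P(v-w(\theta_1),\zeta_1)=u .$$
Their existence is shown in the proof of the next theorem.

**Theorem 2.1.** *Consider a nondegenerate PD model and $0<u\le u^*$. A minimizer $z^*$ and the value $H(u)$ in (2.1) are as follows.*

*(i) If $u\ge N(\zeta^+)$, then*
$$z^*=\min\{z\ge0:F^*(X>z)\le u\},\qquad H(u)=uz^*+\mathrm E_{F^*}(X-z^*)_+ .$$

*(ii) If $u<N(\zeta^+)$ and $D(\theta_0)\ge\delta$, then*
$$z^*=z_0,\qquad H(u)=M(v-w(\theta_0),z_0).$$

*(iii) If $u<N(\zeta^+)$ and $D(\theta_0)<\delta$, then $D(\theta)=\delta$ has a root in $(\theta_0,\theta_1)$. For any such root, let $j$ satisfy $V_{j-1}<\theta\le V_j$, and take levels with $P(w(\theta),\zeta_L)=\bar u$ and $P(v-w(\theta),\zeta_U)=u$. Then*
$$z^*=\frac{g_j(\zeta_L)\,\zeta_U-g_j(\zeta_U)\,\zeta_L}{g_j(\zeta_L)-g_j(\zeta_U)},\qquad H(u)=M(v-w(\theta),\zeta_U). \tag{2.3}$$

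*In each case, $U(z^*)$ is attained by a distribution with at most $K+2$ atoms. This distribution belongs to $\mathbb F$ if the left cells are bounded, and is otherwise a limit of members of $\mathbb F$.*

*Proof.* See Appendix B.2.

**Theorem 2.2.** *In a nondegenerate PD model, the worst-case profit $\Pi(q)=p\mu-cq-pU(q-r)$ is determined as follows.*

*(i) If $-\zeta^-\le z\le\zeta^+$, then $U(z)=\mathrm E_{F^*}(X-z)_+$.*

*(ii) If $z>\zeta^+$, then $U(z)\le\sum_iv_i\,g_i(z)_+$. Equality holds if $z\ge b_n$, or if $D(\theta)\ge\delta$ for $u=N(z)$ and $\theta=\sum_{b_i\le z}v_i$. The mirrored statement holds for $z<-\zeta^-$.*

*(iii) For every $z$, $\;U(z)=\sup_{0<u<1}\{H(u)-uz\}$, with $H$ given by Theorem 2.1 and (2.2).*

*Proof.* See Appendix B.3.

By part (i), the convex function $U$ has slope $-u^*$ near zero. This gives a simple ordering guideline.

**Corollary 2.1.** *In a nondegenerate PD model, every optimal order lies above the target if $c/p<u^*$, and below it if $c/p>u^*$.*

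### 2.3 Closed Forms for the Variance

Let $\varphi^\pm(x)=x^2$, so that $T(\zeta)=2\zeta$. Call cell $i$ *active* at level $\zeta$ if $a_i\le2\zeta\le b_i$. Otherwise $x_i(\zeta)$ is an endpoint $e_i$ of the cell. For a layer $(w,\zeta)$ of mass $\pi$, put
$$W=\sum_{\text{active}}w_i,\qquad \bar P=\sum_{\text{inactive}}\frac{w_i}{e_i^2},\qquad \bar M=\sum_{\text{inactive}}\frac{w_i}{e_i}.$$
If $W>0$, then
$$\zeta=\frac12\sqrt{\frac{W}{\pi-\bar P}},\qquad \Phi(w,\pi)=\bar M+\sqrt{W(\pi-\bar P)} . \tag{2.4}$$
The cells enter only through these three sums, so the degree of the equations does not grow with $K$.

**Theorem 2.3.** *Consider a nondegenerate PD model with $\varphi^\pm(x)=x^2$ and any number of cells. An optimal order and its worst-case profit are obtained from the data by arithmetic operations, square roots, and at most one root of a polynomial of degree at most four. The polynomial is needed only in case (iii), and its coefficients are rational functions of the data. In particular, both quantities are expressible by radicals.*

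*Proof.* See Appendix B.4.

**Proposition 2.2.** *Let demand have mean $2$, and let the demand intervals $[0,2]$, $[2,3]$ and $[3,\infty)$ contribute $1$, $\frac14$ and $\frac14$ to its variance.*

*(i) For rational $p$ and $c$, the number $\Pi(11/4)$ is not expressible by radicals over $\mathbb Q$.*

*(ii) For $c/p=3/8$, the optimal order is unique and cannot be obtained from $\mathbb Q$ by arithmetic operations and square roots.*

*Proof.* See Appendix B.5.

In [10], the optimal order is found by maximizing a formula for $\Pi$. Part (i) explains why we determine the order first.

### 2.4 Comparing MVS and PD Policies

In the MVS model, $F^*$ has two atoms and $u^*=v^-/(v^++v^-)$. For $u<u^*$ we get
$$z_0=\tfrac12\sqrt{v^+/u},\qquad \theta_0=0,\qquad D(0)=\sqrt{v^+u}-v^-/\mu .$$
Case (ii) and its mirror image give the first three formulas of [10, Theorem 2.2]. The fourth is case (iii), whose equation becomes $\sqrt{(v^+-\theta)u}+\sqrt{\theta\bar u}=v^-/\mu$.

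Keeping these two cells but taking $\varphi^\pm(x)=x^\gamma$ with $\gamma>1$ gives
$$u^*=\Big(1+(v^+/v^-)^{1/(\gamma-1)}\Big)^{-1}.$$
If $u<u^*$ and $(v^+)^{1/\gamma}u^{1-1/\gamma}\ge v^-\mu^{1-\gamma}$, the optimal order is $\mu+(1-1/\gamma)(v^+/u)^{1/\gamma}$. For $\gamma<2$, this allows demand of infinite variance.

Refining the partition removes the ambiguity at a rate that does not depend on the distribution.

**Proposition 2.3.** *Let $r=\mu$ and $\varphi^\pm(x)=x^2$, and let $\sigma^2$ be the variance. Cut each side at the distances $\sigma i/k$ and $\sigma k/i$, $i=1,\dots,k$, omitting cells with zero share. At every order, the expected profits under any two members of $\mathbb F$ differ by at most $4p\sigma/k$. Hence, under every $F\in\mathbb F$, a maximizer of $\Pi$ earns within $4p\sigma/k$ of the best order for $F$.*

*Proof.* See Appendix B.6.

### 2.5 Uncertainty in the Share Estimates

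Consider one side, with support in $[0,b]$ and known total dispersion $V$. Suppose that at points $0<t_1<\dots<t_k<b$ we know only that
$$\mathrm E[\varphi(X);\,0<X\le t_l]\ge\underline V_l,\qquad \mathrm E[\varphi(X);\,0<X<t_l]\le\overline V_l . \tag{2.5}$$
Both sequences of bounds are nondecreasing, with $0\le\underline V_l\le\overline V_l\le V$ and $\overline V_1>0$. For $0<\theta\le V$, put
$$a(\theta)=\max\big(\{0\}\cup\{t_l:\overline V_l<\theta\}\big),\qquad b(\theta)=\min\big(\{b\}\cup\{t_l:\underline V_l\ge\theta\}\big).$$

**Proposition 2.4.** *This information is equivalent to one side of a PD model. There is one cell $[a(\theta),b(\theta)]$ for each maximal interval on which this pair is constant, and its share is the length of that interval.*

*Proof.* See Appendix B.7.

Theorems 2.1–2.3 therefore apply to such estimates whenever the resulting model is nondegenerate.

## 3 Risk-Averse Newsvendor under Ambiguity

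Now let the newsvendor minimize the worst-case CVaR of the loss (Rockafellar and Uryasev [11]),
$$\sup_{F\in\mathbb F}\ \mathrm{CVaR}_\alpha\big(cq-p\min\{\tilde d,q\}\big),\qquad 0\le\alpha<1 .$$
Adding a benchmark to the loss only shifts this objective. Under mean and variance information, [10] shows that risk aversion replaces the critical fractile by $\beta=(1-\alpha)(1-c/p)$. The same substitution works here.

**Theorem 3.1.** *In a nondegenerate PD model, the order $r+z^*(1-\beta)$ minimizes the worst-case CVaR. The minimum is*
$$\frac{p}{1-\alpha}\big(H(1-\beta)-\beta r-\delta\big).$$

*Proof.* See Appendix B.8.

For the variance, this order is expressible by radicals. In the MVS model it is the order of [10, Theorem 2.2] with $1-\beta$ in place of $c/p$, which replaces the cone program of [10, Section 3.2].

## 4 Conclusion

The semivariance ordering rule is the two-cell case of a rule that holds for any finite number of cells. For the variance, the order remains expressible by radicals, even though the worst-case profit function loses this property at three cells. Our analysis needs the total dispersion on each side of the target to be known, and it covers expected profit and CVaR. Cells that straddle the target, and general spectral risk measures with many cells, are not treated here.

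## Appendix A Layers and Optimality

**Lemma A.1.**

*(a) The map $T$ is a continuous increasing bijection of $(0,\infty)$, and $T(\zeta)>\zeta$. The function $(x-\zeta)/\varphi(x)$ increases strictly on $(0,T(\zeta)]$ and decreases strictly afterwards. Hence $g_i(\zeta)$ is its maximum on $A_i\setminus\{0\}$, attained only at $x_i(\zeta)$. The function $g_i$ is strictly decreasing and has the sign of $b_i-\zeta$.*

*(b) The functions $P(w,\cdot)$ and $M(w,\cdot)$ are continuous and nonincreasing on $(0,\infty]$, and are constant on the same intervals. If $w_1>0$, both tend to $\infty$ as $\zeta\downarrow0$.*

*(c) Let measures $F_i$ on $A_i\setminus\{0\}$ satisfy $\int\varphi\,dF_i=w_i$, with total mass $\pi$ and total first moment $m$. Then, for finite $\zeta>0$,*
$$m-\zeta\pi\le\sum_iw_ig_i(\zeta)=M(w,\zeta)-\zeta P(w,\zeta), \tag{A.1}$$
*with equality only for the layer $(w,\zeta)$. In particular, $\Phi(w,P(w,\zeta))=M(w,\zeta)$.*

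*Proof.* Let $\tau(x)=x-\varphi(x)/\varphi'(x)$. Strict convexity gives $0<\tau(x)<x$. For $x<y$ it also gives $\varphi(x)>\varphi'(y)(x-\tau(y))$. Hence
$$x-\tau(y)<\varphi(x)/\varphi'(y)<x-\tau(x),$$
so the continuous function $\tau$ is strictly increasing.

The derivative of $(x-\zeta)/\varphi(x)$ is $\varphi'(x)(\zeta-\tau(x))/\varphi(x)^2$. The ratio is positive for $x>\zeta$ and tends to zero, so $\tau$ exceeds $\zeta$ somewhere. Thus $\tau$ is a bijection of $(0,\infty)$ and $T=\tau^{-1}$. This proves (a).

Both $1/\varphi(x)$ and $x/\varphi(x)$ decrease strictly from $\infty$ to $0$, and $a_1=0$. This gives (b). For (c), integrate $x-\zeta\le g_i(\zeta)\varphi(x)$ against $F_i$ and sum over $i$. The last claim follows by applying (A.1) at all levels to one fixed layer. □

A *layered distribution* is a probability distribution with mean $\delta$ made of three parts: right layers at finite levels whose weights sum to $v^+$, one reflected left layer with weights $v^-$, and possibly a mass at $0$. It belongs to $\mathbb F$ unless the left level is $\infty$ and some left cell is unbounded. Such a cell receives no mass, and we call it *lost*.

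**Lemma A.2.** *Every layered distribution $G$ is a limit of members of $\mathbb F$ in the $1$-Wasserstein distance.*

*Let $z\ge0$, let $\ell$ be affine with $\ell(0)\le0$, and put*
$$f(x)=(x-z)_++\ell(x),\qquad R_i^\pm=\sup_{x\in A_i^\pm\setminus\{0\}}\frac{f(\pm x)}{\varphi^\pm(x)}.$$
*Suppose that every atom of every layer of $G$ attains the supremum for its cell, that $R_i^-=0$ for lost cells, and that $\ell(0)\,G(X=0)=0$. Then $U(z)=\mathrm E_G(X-z)_+$.*

*If also $G(X>z)\le u\le G(X\ge z)$, then $z$ attains the minimum in (2.1), and $H(u)=\int_{1-u}^1G^{-1}(t)\,dt$.*

*Proof.* Consider $(1-\varepsilon)G+\varepsilon F^*$. In a lost cell it has one atom, at a distance $x$, with dispersion $\varepsilon v_i^-$. Move this atom to the distance $x'>x$ defined by
$$\varphi^-(x')/x'=\varepsilon^{-1}\varphi^-(x)/x .$$
Multiply its mass by $x/x'$ and put the released mass at $0$. The first moment is unchanged and the dispersion becomes $v_i^-$. Doing this for every lost cell gives a member of $\mathbb F$ within distance $\varepsilon(\mathrm E_G|X|+\mathrm E_{F^*}|X|)$ of $G$. Consequently $U(y)\ge\mathrm E_G(X-y)_+$ for all $y$.

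Since $f(0)\le0$, every $F\in\mathbb F$ satisfies
$$\mathrm E_Ff\le\sum_{i,\pm}R_i^\pm v_i^\pm=\mathrm E_Gf .$$
Subtracting $\ell(\delta)$ gives $U(z)\le\mathrm E_G(X-z)_+$.

Under the last hypothesis, $z$ minimizes $uy+\mathrm E_G(X-y)_+$, and the minimum is $\int_{1-u}^1G^{-1}$. This function lies below $uy+U(y)$ and agrees with it at $z$. □

## Appendix B Proofs

### B.1 Proof of Proposition 2.1

By Lemma A.1(b), on each side $P$ is a strictly increasing function of $M$. It maps $[M(\infty),\infty)$ onto $[P(\infty),\infty)$, so it is continuous. Thus $S$ is well defined, continuous, strictly increasing and unbounded. This proves the assertions for $S(m_0)<1$. Since the root exceeds $m_0$, we also have
$$P^\pm(\zeta^\pm)>P^\pm(\infty),\qquad M^\pm(\zeta^\pm)>M^\pm(\infty). \tag{B.1}$$

Now let $F\in\mathbb F$ and $m=\mathrm E_FX_+$. Because $x/\varphi(x)$ is strictly decreasing, $m\ge M^+(\infty)$, with equality only if each $F_i^+$ is concentrated at $b_i$. If $m>M^+(\infty)$, apply (A.1) at a level whose full layer has first moment $m$. In either case, $F(X>0)$ is at least the mass of the full layer with first moment $m$. Equality holds only if the right part of $F$ is that layer.

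The same applies on the left with $m-\delta$. Therefore $m\ge m_0$ and $1\ge S(m)\ge S(m_0)$. If $S(m_0)\ge1$, all these inequalities are equalities, and they determine $F$. □

### B.2 Proof of Theorem 2.1

**Case (i).** For any $z\in[0,\zeta^+]$, put
$$\rho=\frac{\zeta^+-z}{\zeta^++\zeta^-}\in[0,1),\qquad \ell(x)=-\rho(x+\zeta^-).$$
The function $f$ of Lemma A.2 is then
$$f(x)=\begin{cases}\rho(|x|-\zeta^-),&x<0,\\ -\rho(x+\zeta^-),&0\le x\le z,\\ (1-\rho)(x-\zeta^+),&x\ge z.\end{cases}$$
On the right, $f/\varphi$ is nondecreasing up to $T(\zeta^+)$ and decreasing afterwards. Its maximum on $A_i$ is therefore at $x_i(\zeta^+)$. On the left, the maximum is at $x_i^-(\zeta^-)$. Lemma A.2 gives
$$U(z)=\mathrm E_{F^*}(X-z)_+\qquad(0\le z\le\zeta^+). \tag{B.2}$$

An atom $x_i(\zeta^+)$ exceeds $\zeta^+$ exactly when $b_i>\zeta^+$. Hence $F^*(X>\zeta^+)=N(\zeta^+)\le u\le u^*$. The stated $z^*$ therefore lies in $[0,\zeta^+]$ and satisfies $F^*(X>z^*)\le u\le F^*(X\ge z^*)$. Lemma A.2 completes this case.

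**Preliminaries for cases (ii) and (iii).** The function $N$ is nonincreasing and right-continuous, and it tends to zero. Thus $z_0$ exists, and
$$N(z_0)\le u\le\sum_{i:\,b_i\ge z_0}\frac{v_i}{\varphi(x_i(z_0))}.$$
At a finite level, $P(v-w(\theta),\zeta)$ decreases continuously and strictly in $\theta$, down to zero. So $\theta_0$ exists, and
$$\sum_{b_i<z_0}v_i\le\theta_0\le\sum_{b_i\le z_0}v_i. \tag{B.3}$$

By (B.1), $1-P^-(\infty)>u^*$. Hence $\bar u>0$, and $\zeta_1$ exists with $\zeta_1<\zeta^+<z_0$. It follows that $\theta_1$ exists and $\theta_0\le\theta_1<V_n$. Moreover $P(w(\theta_1),\zeta_1)=\bar u$.

**Case (ii).** Fix the upper layer $(v-w(\theta_0),z_0)$, which has mass $u$. Add the lower layer $(w(\theta_0),z_0)$ and the left layer $(v^-,\zeta^-)$. Since $z_0>\zeta^+$, the resulting measure has mass at most $1$ and first moment at most $\delta$.

Deform this measure in two stages. First raise the left level to $\infty$, which does not increase the mass. Then, if $\theta_0>0$, reduce the level of the lower layer until its mass is $\bar u$. The total mass stays at most $1$ throughout. The first moment varies continuously and ends at $D(\theta_0)\ge\delta$. Stop when it equals $\delta$, and put any missing mass at $0$. This gives a layered distribution $G$.

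Take $z=z_0$ and $\ell=0$ in Lemma A.2, so that $R_i^+=g_i(z_0)_+$ and $R_i^-=0$. By (B.3), the upper layer uses only cells with $b_i\ge z_0$. Its atoms are at least $z_0$ and attain $R_i^+$. The lower layer uses only cells with $b_i\le z_0$, on which $f=0$. All hypotheses of the lemma hold, and $H(u)$ is the first moment of the upper layer.

**Case (iii): existence of the root.** For $\theta\in[\theta_0,\theta_1]$,
$$P(v-w(\theta),z_0)\le u\le P(v-w(\theta),\zeta_1),\qquad P(w(\theta),\zeta_1)\le\bar u, \tag{B.4}$$
and the inequalities are strict in the interior. Hence $\zeta_U$ exists, and so does $\zeta_L$ when $\theta>0$. In particular, $D$ is finite on $[\theta_0,\theta_1]$.

Between consecutive values $V_i$, each $\Phi$ term of $D$ is an infimum of affine functions of $\theta$. A finite, concave, upper semicontinuous function on a compact interval is continuous. So $D$ is continuous. By (B.1),
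$$D(\theta_1)=M^+(\zeta_1)-M^-(\infty)>M^+(\zeta^+)-M^-(\zeta^-)=\delta .$$
Thus a root exists in $(\theta_0,\theta_1)$. At any such root, (B.3) and (B.4) give $\zeta_L<\zeta_1<\zeta_U<z_0\le b_j$.

**Case (iii): optimality.** Let $G$ consist of the right layers $(w(\theta),\zeta_L)$ and $(v-w(\theta),\zeta_U)$ and the left layer $(v^-,\infty)$. The rest of the proof uses only the following facts:
$$G\text{ has mass }1\text{ and mean }\delta,\qquad P(v-w(\theta),\zeta_U)=u,\qquad 0<\zeta_L<\zeta_U<b_j. \tag{B.5}$$
They imply $g_j(\zeta_L)>g_j(\zeta_U)>0$. Put
$$\kappa=\frac{g_j(\zeta_U)}{g_j(\zeta_L)-g_j(\zeta_U)},\qquad \ell(x)=\kappa(x-\zeta_L),\qquad h(x)=(1+\kappa)(x-\zeta_U).$$
With $z=z^*$ from (2.3), we have $h(x)-\ell(x)=x-z$. Hence $f=\max\{\ell,h\}$. We check the cells in turn.

*Cell $j$.* The ratios $\ell/\varphi$ and $h/\varphi$ have the same maximum on this cell, namely
$$R_j=\kappa g_j(\zeta_L)=(1+\kappa)g_j(\zeta_U).$$
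It is attained at $\xi_L=x_j(\zeta_L)$ and $\xi_U=x_j(\zeta_U)$, respectively. So both points maximize $f/\varphi$. Moreover $h(\xi_L)\le\ell(\xi_L)$ and $\ell(\xi_U)\le h(\xi_U)$, which gives $\xi_L\le z\le\xi_U$.

*Cells $i<j$.* We claim that $h\le\kappa g_i(\zeta_L)\varphi$ on $A_i$. At points $x\le z$, this follows from $h\le\ell$. If $x\in A_i$ exceeds $z$, then
$$a_i\le a_j\le\xi_L\le z<x\le b_i\le b_j .$$
So $\xi_L\in A_i$ and $x\in A_j$, and therefore $h(x)/\varphi(x)\le R_j\le\kappa g_i(\zeta_L)$. This proves the claim. Thus $x_i(\zeta_L)$ maximizes $f/\varphi$ on $A_i$. At that point $h\le\ell$, so it is at most $z$.

*Cells $i>j$.* We claim that $\ell\le(1+\kappa)g_i(\zeta_U)\varphi$ on $A_i$. At points $x\ge z$, this follows from $\ell\le h$. If $x\in A_i$ is below $z$, then
$$a_j\le a_i\le x<z\le\xi_U\le b_j\le b_i .$$
So $x\in A_j$ and $\xi_U\in A_i$, and therefore $\ell(x)\le R_j\varphi(x)\le(1+\kappa)g_i(\zeta_U)\varphi(x)$. Thus $x_i(\zeta_U)$ maximizes $f/\varphi$ on $A_i$ and is at least $z$.

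*Left cells.* The ratio $f(-x)/\varphi^-(x)=-\kappa(x+\zeta_L)/\varphi^-(x)$ increases in $x$ and tends to zero. Its supremum on a bounded cell is attained at the far end, and on an unbounded cell it is zero.

Finally, $\ell(0)<0$ and $G$ has no mass at $0$. The upper layer has mass $u$ and lies in $[z,\infty)$, while the rest of $G$ lies in $(-\infty,z]$. Lemma A.2 gives (2.3).

In all three cases, each cell contributes at most one atom, except that one cell may contribute two. With a possible atom at $0$, there are at most $K+2$. □

### B.3 Proof of Theorem 2.2

Part (i) is (B.2) together with its mirror image.

The inequality in (ii) follows by integrating $(x-z)_+\le g_i(z)_+\varphi(x)$ over each cell. For $z\ge b_n$, both sides vanish. Otherwise, the stated pair $(z,\theta)$ satisfies (B.3) and $P(v-w(\theta),z)=u\le u^*$. If $D(\theta)\ge\delta$, the construction of case (ii) in Appendix B.2 applies with $(z,\theta)$ in place of $(z_0,\theta_0)$, and gives equality.

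For (iii), definition (2.1) gives $H(u)-uz\le U(z)$. Conversely, let $F\in\mathbb F$. Then
$$\int_{1-u}^1F^{-1}\le uz^*(u)+\mathrm E_F(X-z^*(u))_+\le H(u).$$
Since $\mathrm E_F(X-z)_+=\sup_{0<u<1}\{\int_{1-u}^1F^{-1}-uz\}$, the reverse inequality follows. □

### B.4 Proof of Theorem 2.3

Choose the smallest solutions of the equations defining $\zeta^\pm,\zeta_1,\zeta_L,\zeta_U$. These exist by Lemma A.1(b) and (B.4). At a smallest solution $W>0$, since otherwise the layer would be locally constant in its level. So (2.4) applies.

The equation for $F^*$ is the quadratic
$$\bar P^++\frac{(m-\bar M^+)^2}{W^+}+\bar P^-+\frac{(m-\delta-\bar M^-)^2}{W^-}=1 .$$
The number $z_0$ is either some $b_i$ or the smallest solution of $N(z)=u$. In the latter case it is given by (2.4) with weights $v_i\mathbf 1\{b_i>z_0\}$. The equations for $\theta_0$ and $\theta_1$ are piecewise linear. This settles cases (i) and (ii).

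In case (iii), fix the index $j$ and the active cells and endpoints of both layers at the root. Only the weight of cell $j$ depends on $\theta$. In each layer it enters either $W$ or the pair $(\bar P,\bar M)$, but not both. By (2.4), the root therefore satisfies
$$L_0(\theta)+\sqrt{L_1(\theta)}+\sqrt{L_2(\theta)}=0. \tag{B.6}$$
Here $L_0,L_1,L_2$ are affine, with coefficients rational in the data. The radicands $L_1$ and $L_2$ belong to the lower and upper layers, and are positive at the root. Hence the root is a zero of
$$(L_0^2-L_1-L_2)^2-4L_1L_2=\prod_{\pm,\pm}\big(L_0\pm\sqrt{L_1}\pm\sqrt{L_2}\big),$$
which is a polynomial of degree at most four.

It remains to show that this polynomial is not identically zero. The slope of $L_1$ is $\bar u-\bar P>0$ if cell $j$ is active in the lower layer, and $-W/e_j^2<0$ otherwise. So the left side of (B.6) is strictly concave near the root and does not vanish identically there. The other three factors are strictly negative at the root. Their product with it is therefore not identically zero.

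Formulas (2.4) and (2.3) now give $z^*$ and $H(u)$. □

### B.5 Proof of Proposition 2.2

We use two standard facts [2, Sections 14.7–14.8]. First, a root of an irreducible rational polynomial is expressible by radicals exactly when the Galois group is solvable. Second, suppose that an integer polynomial keeps its degree and is squarefree modulo a prime. Then the degrees of its irreducible factors modulo that prime form the cycle type of an element of its Galois group.

The data are $\delta=0$, $A_1^-=[0,2]$, $v_1^-=1$, $A_1=[0,1]$, $A_2=[1,\infty)$ and $v_1=v_2=\frac14$. Here $m_0=\frac12$ and $S(m_0)=\frac34$, so the model is nondegenerate. For $0<t<\frac12$, put
$$\theta=\frac{t^2}{4(1-t^2)},\qquad 2\zeta_L=\frac{t}{1+t-t^2},\qquad 2\zeta_U=\frac1{1-t}.$$
The two right layers have total mass $\frac34$ and total first moment $\frac12$. Thus (B.5) holds with $j=1$ and
$$u(t)=\frac14\left(\frac{1-2t^2}{1-t^2}+(1-t)^2\right).$$
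We have $g_1(\zeta_L)=1/(4\zeta_L)$ and $g_1(\zeta_U)=1-\zeta_U$. The optimality argument of case (iii) then shows that
$$z(t)=\frac{1+2t-2t^2+t^4}{2(1-2t^2+2t^3+t^4-t^5)}$$
is a minimizer for $u(t)$, and that
$$4U(z(t))=\frac{1-2t^2}{1-t^2}\,(1-z(t))+(1-t)-z(t)(1-t)^2. \tag{B.7}$$

**Part (i).** The equation $z(t)=\frac34$ is
$$3t^5-t^4-6t^3+2t^2+4t-1=0 .$$
Its left side changes sign on $(0,\frac12)$; let $t$ be a root there. Then $1/t$ is a root of $y^5-4y^4-2y^3+6y^2+y-3$. The factorizations of this polynomial into irreducibles are
$$(y^2+y+1)(y^3+y^2+1)\pmod 2,\qquad y\,(y^4-y^3+y^2+1)\pmod 3 .$$
These degree patterns force irreducibility over $\mathbb Q$. The Galois group therefore contains a $5$-cycle. It also contains a transposition, the cube of an element of type $(2,3)$. So the group is $S_5$.

By (B.7), $U(\frac34)\in\mathbb Q(t)$. If it were rational, multiplying (B.7) by $1-t^2$ would give a rational equation of degree four for $t$, which is impossible. Since $[\mathbb Q(t):\mathbb Q]=5$ is prime, $U(\frac34)$ generates $\mathbb Q(t)$. Hence neither $U(\frac34)$ nor $\Pi(\frac{11}4)$ is expressible by radicals.

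**Part (ii).** The function $u(t)$ is strictly decreasing. By convexity of $U$, any minimizer for $u(t)$ lies between $z(t')$ and $z(t'')$ whenever $t'<t<t''$. Since $z(\cdot)$ is continuous, the minimizer is unique.

The equation $u(t)=\frac38$ is
$$2t^4-4t^3+t^2+4t-1=0,$$
and it has a root $t\in(0,\frac12)$. This polynomial has no root modulo $3$. Modulo $7$, its only root is $4$, which is simple. It is therefore irreducible over $\mathbb Q$, and its Galois group contains a $3$-cycle. The group is thus $A_4$ or $S_4$, so no field lies strictly between $\mathbb Q$ and $\mathbb Q(t)$.

Reducing modulo the quartic gives
$$z(t)=\frac{4t^3-5t^2+3}{2(t^3+t^2+3t+1)} .$$
The two cubics are not proportional, so $z(t)$ is irrational and generates $\mathbb Q(t)$. The normal closure of this field has degree divisible by $3$. For a number obtained by square roots, that degree is a power of $2$. □

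### B.6 Proof of Proposition 2.3

Let $F,G\in\mathbb F$. As their means agree, reflection lets us assume $z\ge0$. The contribution of cell $i$ to $\mathrm E_F(X-z)_+$ is
$$\int\psi(1/x)\,x^2\,dF_i(x),\qquad \psi(y)=(y-zy^2)_+ .$$
The function $\psi$ is $1$-Lipschitz on $[0,\infty)$, and the measure $x^2dF_i$ has mass $v_i$. So for $a_i>0$, the contributions under $F$ and $G$ differ by at most $v_i(1/a_i-1/b_i)$.

For cells beyond $\sigma$, this is at most $v_i/(\sigma k)$. These terms sum to at most $\sigma/k$.

For cells within $[\sigma/k,\sigma]$, use $v_i\le b_i^2F_i(A_i)$ and $b_i\le2a_i$. The difference is at most $2F_i(A_i)\sigma/k$, and these terms sum to at most $2\sigma/k$.

For the innermost cell, both contributions lie in $[0,\sigma/k]$.

Adding the three bounds and multiplying by $p$ proves the first claim. Thus the expected profit under $F$ lies between $\Pi$ and $\Pi+4p\sigma/k$ at every order, which proves the second. □

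### B.7 Proof of Proposition 2.4

Let $Q$ be the quantile function, defined on $(0,V)$, of the measure $\varphi\,dF$ on the given side. Conditions (2.5) imply $Q(\theta)\le t_l$ for $\theta\le\underline V_l$, and $Q(\theta)\ge t_l$ for $\theta>\overline V_l$. Thus $Q(\theta)\in[a(\theta),b(\theta)]$. Push Lebesgue measure on each interval of constancy forward by $Q$, and divide by $\varphi$. This gives the required measures $F_i$.

Conversely, the cells with $b_i\le t_l$ have total share at least $\underline V_l$. The cells with $a_i<t_l$ have total share at most $\overline V_l$. So any such measures $F_i$ satisfy (2.5).

Finally, $a(\cdot)$ and $b(\cdot)$ are nondecreasing, and $a(\theta)=0$ for small $\theta$. If $\overline V_l<\theta\le\underline V_{l'}$, then $l<l'$, so $a(\theta)<b(\theta)$. The cells therefore meet the requirements of Section 2.2. □

### B.8 Proof of Theorem 3.1

Let $Q$ be the quantile function of demand. Profit is nondecreasing in demand, so the CVaR of the loss equals $-\frac p{1-\alpha}J_F(q)$, where
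$$J_F(q)=\beta q-\int_0^{1-\alpha}(q-Q(t))_+\,dt .$$
Put $u=1-\beta$ and $q^*=r+z^*(u)$. For every $F\in\mathbb F$,
$$J_F(q^*)\ge\beta q^*-\mathrm E_F(q^*-\tilde d)_+=\beta r+\delta-uz^*-\mathrm E_F(X-z^*)_+\ge\beta r+\delta-H(u).$$

Let $G$ be the worst-case distribution constructed for $u$ in Appendix B.2, reflected if $u>u^*$. Since $\beta\le1-\alpha$, every order $q$ satisfies
$$J_G(q)\le\beta q-\int_0^\beta\big(q-r-G^{-1}(t)\big)\,dt=\beta r+\delta-H(u).$$
The quantity $J_F(q)$ is continuous in $F$ for the $1$-Wasserstein distance. By Lemma A.2, $\inf_{F\in\mathbb F}J_F(q)\le J_G(q)$. The two bounds prove the theorem. □
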